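# Rumor Source Detection with Merged Observations: What the Union or the Intersection Alone Reveals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several independent rumors spread from one source over a regular tree of degree $\delta\ge3$, under the susceptible-infectious model. With $k$ separate snapshots, the optimal detection probability tends to a known constant $\phi_k(\delta)$. We ask what remains possible when only the union of the snapshots, or only their intersection, is observed. Suppose that $k$ is fixed and that the snapshot sizes, known within a factor of two, grow as distinct powers of $N$. Outside an explicit critical case, we prove that the optimal detection probability tends to $\phi_r(\delta)$, where $r$ is the number of rumors that affect the merged set at all. For two rumors of sizes about $N$ and $N^\beta$, $0<\beta<1$, the limit jumps from $\phi_1(\delta)$ to $\phi_2(\delta)$ at $\beta=(\sqrt{\delta-1}-\sqrt{\delta-2})^2$, for the union and the intersection alike. In contrast, merging causes a strict worst-case loss when two sizes are only known to lie in $[N,2N]$.

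**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Trees, Network problems

**Keywords:** Rumor spreading, merged observations, union rumor centrality, branching random walk, phase transition

## 1. INTRODUCTION

A culprit who starts several rumors is much easier to find than one who starts a single rumor. Wang, Dong, Zhang and Tan [1] quantified this for regular trees. For degree three, one large snapshot identifies the source with probability $1/4$, two with probability $1/2$, and the probability approaches one as snapshots are added.

Their detector must know which rumor reached which node, and records often omit this. A blacklist names the hosts that have ever relayed spam, without naming the campaign. A list of persistent offenders names only the hosts involved every time. The first is the union of the snapshots and the second is their intersection. How much of the benefit of multiple observations survives in one such set?

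One would expect little to survive when the sizes differ greatly. Almost all of the union is then the largest rumor, and nothing marks the few nodes that the others contribute. We show that, away from a threshold, a rumor either leaves the merged set unchanged or is worth as much as a separate snapshot.

### 1.1 Related Works

Shah and Zaman [2, 3] introduced rumor centrality and found the single-snapshot limit $\phi_1(\delta)$; see also the urn analysis in [4]. The closest work is [1], which introduced union rumor centrality and computed $\phi_k(\delta)$. Multiple observations were later studied for adaptive diffusions [5] and for sequential snapshots with heterogeneous rates [6]. These works keep the snapshots separate. In [7] a single infected region is generated by several different sources. We know of no earlier detection result for merged snapshots of a common source.

Baeza-Yates, Casas, Díaz and Martínez [8] showed that the intersection of two random binary search trees has average size $O(n^{2\sqrt2-2}/\sqrt{\log n})$. They did not consider inference from it.

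We borrow two standard ideas. Our counting lemma is a quantitative form of Biggins' large deviation theorem for branching random walks [9], proved by the usual truncated second moment method. The use of a centroid to get near the source follows [10, 11].

### 1.2 Our Contributions

All results are asymptotic, for fixed $k$ and $\delta\ge3$, with sizes known within a factor of two.

(1) When the sizes are distinct powers of $N$, we give an explicit criterion for a rumor to be *visible*. The merged set determines the size of every visible rumor in any fixed subtree, up to a factor $1+o(1)$ (Theorem 1).

(2) In the same regime, outside the critical case, we find the exact limit of the optimal detection probability, for every $k$ and both kinds of merging (Theorem 2).

(3) We show that the hypothesis of distinct powers cannot simply be dropped (Theorem 3).

### 1.3 Organization

Section 2 gives the model. Sections 3 and 4 state the results for rumors of different and of comparable sizes. Section 5 describes the detector, Section 6 contains the proofs, and Section 7 concludes. The lemmas are proved in the appendix.

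## 2. MODEL AND PRELIMINARIES

**Table 1: Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $b,\ \lambda$ | $\delta-1,\ \delta-2$ |
| $s$ | the source |
| $T_v$ | $v$ and its descendants, with the tree rooted at $s$ |
| $G_j,\ n_j$ | the $j$th snapshot and its size |
| $N_j$ | a known integer with $N_j\le n_j\le 2N_j$ |
| $\mathcal M$ | the merged set |
| $\sigma$ | $+1$ for the union, $-1$ for the intersection |

For vectors, $|\cdot|$ is the maximum norm and $y_{[q]}=(y_1,\dots,y_q)$. For nodes, $|w|$ is the depth.

### 2.1 Rumor Spreading Model

Each of $k$ rumors starts at $s$ in the infinite $\delta$-regular tree. Every rumor crosses every edge after an independent exponential delay of mean one. The snapshot $G_j$ consists of the first $n_j$ nodes infected by rumor $j$. We use two standard facts about Pólya urns and linear birth processes [3, 4, 12].

**(F1)** Given that the subtree of the parent of $v$ holds $i\ge1$ nodes of $G_j$, the number $|G_j\cap T_v|$ is beta-binomial with $i-1$ trials. Its parameters are $(1/\lambda,b/\lambda)$ if the parent is $s$, and $(1/\lambda,1)$ otherwise. As $n_j\to\infty$, the proportions in which a subtree's infected nodes are divided among the children converge to Dirichlet vectors, independent for different subtree roots.

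**(F2)** In a rooted $b$-ary tree, the number of nodes infected within time $x\ge0$ of the root is one plus a negative binomial variable with parameters $(b/\lambda,e^{-\lambda x})$. Multiplied by $e^{-\lambda x}$, it converges almost surely to a $\mathrm{Gamma}(b/\lambda)$ variable $Y$. Given that its size is $i$, the infected set has the law of the first $i$ infected nodes. The same holds for $G_j\cap T_v$ given its size.

In particular, $G_j$ is taken at time $t_j+O_P(1)$, where $t_j=\lambda^{-1}\log N_j$. We write $\mathbf t=(t_1,\dots,t_k)$.

### 2.2 ML Rumor Source Detector

A *detector* is a randomized rule that returns a node and commutes with the automorphisms of the tree. This formalizes the uniform prior on the source.

By [2], a connected set $G\ni s$ of size $n$ has probability
$$P(G\mid s)=\frac{n!}{\prod_{i=0}^{n-2}(\delta+i\lambda)}\prod_{z\in G}\frac1{|G\cap T_z|}.\tag{1}$$
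Put $\mathcal L_v=\prod_jP(G_j\mid v)$. For a neighbor $v$ of $s$,
$$\frac{\mathcal L_v}{\mathcal L_s}=\prod_{j=1}^k\frac{|G_j\cap T_v|}{|G_j\setminus T_v|}.\tag{2}$$
The maximum likelihood (ML) detector returns a maximizer of $\mathcal L_v$, the union rumor center. By [1, Theorem 4], as all $n_j\to\infty$ its success probability tends to
$$\phi_k(\delta)=1-\delta\,P\Big(\prod_{j=1}^k\frac{X_j}{1-X_j}>1\Big),$$
where the $X_j$ are independent $\mathrm{Beta}(1/\lambda,b/\lambda)$ variables. This is also the limiting probability that all $\delta$ ratios (2) are less than one.

### 2.3 Merged Observations

The detector sees only $\mathcal M=\bigcup_jG_j$, or only $\mathcal M=\bigcap_jG_j$. It knows which of the two it sees, and it knows $\delta$, $k$ and the $N_j$. Let $P_{\rm c}$ be the supremum, over detectors, of the smallest success probability over all $n_j\in[N_j,2N_j]$.

## 3. RUMORS OF DIFFERENT SIZES

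### 3.1 Visible Rumors

Throughout this section $N\to\infty$ and $N_j=N^{\beta_j+o(1)}$, with fixed distinct exponents $\beta_j>0$. Number the rumors so that $\sigma\beta_1>\dots>\sigma\beta_k$. Thus the largest rumor comes first for the union, and the smallest comes first for the intersection.

Let $J(u)=u-1-\log u$, and define
$$\Lambda_j(\mu)=\sum_{i<j}J\Big(\frac{\beta_i}\mu\Big)\mathbf 1\{\sigma(\beta_i-\mu)>0\}+J\Big(\frac{\beta_j}\mu\Big)\mathbf 1\{\sigma(\beta_j-\mu)<0\},\qquad \Lambda_j^*=\min_{\mu>0}\Lambda_j(\mu).$$
For the union, $\Lambda_j(\mu)$ is the large deviation cost, per edge, for a node at depth $\mu\lambda^{-1}\log N$ to have rumor $j$ and no earlier rumor. For the intersection, it is the cost of having every earlier rumor but not rumor $j$.

Comparing terms gives $\Lambda_j\le\Lambda_{j+1}$, and $\Lambda_1^*=0$. Call rumor $j$ *visible* if $\Lambda_j^*<\log b$. The visible rumors are therefore $1,\dots,r$ for some $r\ge1$.

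### 3.2 Detection Performance

**THEOREM 1.** *In the setting of Section 3.1, for each $j\le r$ there is a statistic $\hat n_j$ of subsets of the rooted $b$-ary tree, invariant under its automorphisms, such that for every fixed $v\neq s$,*
$$\frac{\hat n_j(\mathcal M\cap T_v)}{|G_j\cap T_v|}\to1\quad\text{in probability},$$
*uniformly over $n_i\in[N_i,2N_i]$.*

**THEOREM 2.** *In the setting of Section 3.1:*

*(1) $\liminf P_{\rm c}\ge\phi_r(\delta)$.*

*(2) If $r<k$ and $\Lambda^*_{r+1}>\log b$, then with probability tending to one, $\mathcal M$ equals the merged set of $G_1,\dots,G_r$.*

*(3) If $r=k$ or $\Lambda^*_{r+1}>\log b$, then $P_{\rm c}\to\phi_r(\delta)$.*

Remark: Part (3) omits only the critical case $\Lambda^*_{r+1}=\log b$.

**COROLLARY 1.** *Let $k=2$, with exponents $1$ and $\beta\in(0,1)$, and put $\beta_{\rm c}=(\sqrt{\delta-1}-\sqrt{\delta-2})^2$. For both the union and the intersection,*
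$$P_{\rm c}\to\begin{cases}\phi_1(\delta),&\beta<\beta_{\rm c},\\ \phi_2(\delta),&\beta>\beta_{\rm c}.\end{cases}$$

Indeed, $\Lambda_2$ is minimized at $\mu=(1+\beta)/2$, so $e^{\Lambda_2^*}=(1+\beta)^2/(4\beta)$.

Remark: For $\delta=3$ we have $\beta_{\rm c}=3-2\sqrt2\approx0.172$. Merging a rumor of $N^{0.18}$ nodes into a rumor of $N$ nodes, with no record of which nodes it reached, raises the limiting detection probability from $1/4$ to $1/2$.

**COROLLARY 2.** *If the exponents are distinct and the ratio of their arithmetic mean to their geometric mean is less than $(\delta-1)^{1/k}$, then $P_{\rm c}\to\phi_k(\delta)$ for both the union and the intersection.*

This follows by evaluating $\Lambda_k(\mu)\le\sum_jJ(\beta_j/\mu)$ at the arithmetic mean.

Remark: The intersection can be more informative than the union. Take $\delta=3$ and exponents $1,\ 0.95,\ 0.18$. For the union, $\Lambda_3$ is convex in $1/\mu$ and is minimized at $\mu=0.71$. There $e^{\Lambda_3}\approx2.09>2$, and $P_{\rm c}\to\phi_2(3)=1/2$. For the intersection, $e^{\Lambda_3(0.59)}\approx1.93<2$, so $P_{\rm c}\to\phi_3(3)\approx0.65$.

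## 4. RUMORS OF COMPARABLE SIZES

**THEOREM 3.** *Let $k=2$ and $N_1=N_2=N$. Then $\limsup_{N\to\infty}P_{\rm c}<\phi_2(\delta)$. This remains true if the detector sees both the union and the intersection.*

Remark: In view of Corollary 1, enlarging the smaller rumor can make detection harder. Comparable rumors can be exchanged inside a large subtree without making the outcome implausible. The loss is a worst case over the size window, and we do not claim it for each pair of sizes.

## 5. ALGORITHM FOR MERGED OBSERVATIONS

We return to the setting of Section 3.1 and put $t=\lambda^{-1}\log N$, so that $t_j/t\to\beta_j$.

### 5.1 Estimating the Ages of the Rumors

Consider a rooted $b$-ary tree whose root was reached by rumor $j$ a time $x_j$ ago. We call $x\in\mathbb R^k$ the vector of *ages* and allow negative entries. Let $S_j(w)$ be the sum of the delays of rumor $j$ from the root to $w$. The ages at $w$ are $x(w)=x-S(w)$, and rumor $j$ occupies $C_j=\{w:x_j(w)\ge0\}$.

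Define the *position* $\xi(w)=\sigma x(w)$, and write $\xi$ for the position of the root. Call $w$ *marked* if $\max_j\xi_j(w)>0$. Below the root, the marked set is almost surely $\bigcup C_j$ if $\sigma=1$, and the complement of $\bigcap C_j$ if $\sigma=-1$. In both cases the data are the marks.

Along a path, the coordinates of the position are independent random walks with mean step $\nu=-\sigma$. Their rate function is the convex function
$$I(\alpha)=J(-\sigma\alpha)\ \text{ if }\sigma\alpha<0,\qquad I(\alpha)=\infty\ \text{ otherwise.}$$
Let $y(w)$ be the decreasing rearrangement of $\xi(w)$, and $y$ that of $\xi$.

Put $p_q=t^{3^{q-k}/5}$, so that $p_{q+1}=p_q^3$ and $p_k=t^{1/5}$. We write *w.h.p.* for "with probability $1-O(t^{-2})$, uniformly in the root position $\xi\in\mathbb R^k$".

**Definition.** A *$q$-gauge at $a\in\mathbb R^q$* is an automorphism-invariant statistic $\hat y\in\mathbb R^q\cup\{\bot\}$ of the marks, depending on $t$, such that for some $\varepsilon>0$ the following hold w.h.p.:

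- (soundness) $\hat y=\bot$ or $|\hat y-y_{[q]}|=O(p_q)$;
- (completeness) if $|y_{[q]}-ta|\le\varepsilon t$, then $\hat y\ne\bot$.

The symbol $\bot$ means "no answer". For any $\varepsilon'>0$, replacing the answers farther than $\varepsilon't$ from $ta$ by $\bot$ gives another gauge.

Let $\mathcal V_q$ be the set of $a\in\mathbb R^q$ with $a_1>\dots>a_q$ and all $\sigma a_j>0$, for which there are $\mu>0$ and velocities $\alpha\in\mathbb R^q$ satisfying
$$\sum_{j\le q}I(\alpha_j)<\log b,\qquad a_j+\mu\alpha_j\le0\ \ (j<q),\qquad a_q+\mu\alpha_q\ge0.\tag{3}$$
Minimizing over $\alpha$ shows that (3) is solvable exactly when $\Lambda_q^*<\log b$ for the exponents $\sigma a$. Hence $\mathcal V_q$ is a cone, and $a\in\mathcal V_{q+1}$ implies $a_{[q]}\in\mathcal V_q$.

**PROPOSITION 1.** *For $1\le q\le k$ and every $a\in\mathcal V_q$, there is a $q$-gauge at $a$.*

Remark: The proof finds rumor $q+1$ by counting the rare nodes at which it has nearly the same age as rumor $q$. Below such a node, $y_q$ spreads like the maximum of two Gaussians rather than like one Gaussian. A $q$-gauge can see this difference.

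### 5.2 The Detector

The gauges have errors of order at most $t^{1/5}$. Averaging them over descendants removes these errors and yields the statistics $\hat n_j$ (Section 6.3). The detector then imitates the union rumor center.

**Algorithm 1** (input: $\mathcal M$ and a radius $R$)

1. Choose a centroid $z_0$ of $\mathcal M$, breaking ties uniformly.
2. For each node $v$ at distance $R$ from $z_0$, apply $\hat n_1,\dots,\hat n_r$ to the subtree hanging from $v$ away from $z_0$. Call the results $\hat n_j(v)$.
3. For each edge of the ball of radius $R$ about $z_0$, give each side the score $\prod_{j\le r}\sum_v\hat n_j(v)$, summing over the nodes $v$ on that side. Point the edge toward the side with strictly larger score, if there is one.
4. Return an interior node of the ball to which all its edges point. If there is none, return $z_0$.

Scores increase with the side, so at most one node qualifies in step 4. This is the argument of [1, Lemma 1].

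## 6. PROOFS

### 6.1 Lemmas

Lemmas 1 to 3 concern the model of Section 5.1.

**LEMMA 1.** *Let $h:\mathbb R^k\to[-1,1]$ be measurable, $m\ge2$, and $H=b^{-m}\sum_{|w|=m}h(\xi(w))$. Then $\operatorname{Var}H\le C/m$, and $EH$ is a $(C/\sqrt m)$-Lipschitz function of $\xi$. The constant $C$ depends only on $k$.*

**LEMMA 2.** *Let $m/t$ tend to a positive constant.*

*(a) If $A=O(t)$, then w.h.p. at most $t^{O(1)}b^me^{-A}$ nodes $z$ at depth $m$ satisfy $m\sum_jI\big((\xi_j(z)-\xi_j)/m\big)\ge A$.*

*(b) Let $\alpha$ range over a compact subset of $\{\alpha\in\mathbb R^k:\sum_jI(\alpha_j)<\log b\}$. Flag nodes $z$ at depth $m$ by a rule that depends on the marks in $T_z$. Suppose that $z$ is flagged with conditional probability at least $1/2$ whenever $|\xi(z)-\xi-m\alpha|\le1$. Then w.h.p. the number $Z$ of flagged nodes satisfies*
$$\log Z\ge m\log b-m\sum_jI(\alpha_j)-O(\log^2t).$$

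**LEMMA 3.** *Let $a\in\mathcal V_{q+1}$. There are $\mu>0$ and $g\in\mathcal V_q$ such that, with $g_{q+1}:=g_q$ and $\alpha_j:=(g_j-a_j)/\mu$,*
$$\sum_{j\le q+1}I(\alpha_j)<\log b\qquad\text{and}\qquad\alpha_{q+1}>\nu .$$

**LEMMA 4.** *The distance from $s$ to a centroid of $\mathcal M$ is tight as all $N_j\to\infty$, uniformly over $n_j\in[N_j,2N_j]$.*

**LEMMA 5.** *Fix the sizes. For any detector that sees the separate snapshots, let $D$ be the conditional probability, given the snapshots, that it returns $s$. Then $E[D\max_v\mathcal L_v/\mathcal L_s]$ is at most the success probability of the ML detector. In particular, the ML detector is optimal.*

### 6.2 Proposition 1

Write $\bar I=\min(I,\log b)$. This function is Lipschitz on $\mathbb R$ and constant outside a compact interval. We use induction on $q$.

**a. The case $q=1$**

Choose $\mu$ close to $|a|$ so that $u_0:=-a/\mu>\nu$ and $I(u_0)<\log b$. Choose $\eta>0$ with $u_0-2\eta>\nu$ and $I(u_0+2\eta)<\log b$. Let $m=\lfloor\mu t\rfloor$ and $u=-y_1/m$, and let $Z$ be the number of marked nodes at depth $m$.

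On the path to a marked node, some coordinate has average velocity at least $u$. Lemma 2(a) gives, w.h.p.,
$$\log Z\le m\log b-m\bar I(\max(u,\nu))+O(\log t).$$
If $u\le u_0+2\eta$, Lemma 2(b) gives the matching lower bound up to $O(\log^2t)$. To see this, flag the marked nodes, and use velocity $\max(u+2/m,\nu)$ for the largest coordinate and $\nu$ for the others.

Return $-m\hat u$ if some $\hat u\in[u_0-\eta,u_0+\eta]$ solves $\log Z=m\log b-mI(\hat u)$, and return $\bot$ otherwise. The function $I$ increases to the right of $\nu$, with derivative bounded below on $[u_0-2\eta,u_0+2\eta]$. So w.h.p. any solution satisfies $|\hat u-u|=O(t^{-1}\log^2t)$, and a solution exists if $|u-u_0|\le\eta/2$. This is a $1$-gauge.

**b. Recognizing a tie**

Let $a\in\mathcal V_{q+1}$ and take $\mu,g,\alpha$ from Lemma 3. By induction there are $q$-gauges $\hat y$ at $a_{[q]}$ and $\hat g$ at $g$. Write $\hat g(z)$ for the latter applied to $T_z$. Put
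$$m=\lfloor\mu t\rfloor,\qquad d=\lfloor p_{q+1}\rfloor,\qquad\ell=\lceil3\log_bt\rceil .$$
Both $p_q$ and $\ell$ are $o(\sqrt d)$.

Let $\Phi$ be the standard normal distribution function. No $c\in[-\infty,\infty]$ satisfies $\Phi(\theta+c)=\Phi(\theta)^2$ for both $\theta=0$ and $\theta=1$. Indeed, the first equation gives $c\approx-0.674$, and then $\Phi(1+c)\approx0.63$ while $\Phi(1)^2\approx0.71$. By compactness there is $\eta_0>0$ with
$$\max_{\theta\in\{0,1\}}|\Phi(\theta+c)-\Phi(\theta)^2|\ge2\eta_0\quad\text{for all }c.\tag{4}$$

We define two tests at a node $z$.

- *Test 1* requires $\hat g(z)\ne\bot$ and $|\hat g(z)-tg|\le d$.
- *Test 2* requires Test 1 and the following for $\theta=0,1$. Among the descendants $w$ at distance $d$ from $z$, the fraction with $\hat g(w)\neq\bot$ and $\hat g_q(w)\le tg_q+d\nu+\theta\sqrt d$ must be within $\eta_0$ of $\Phi(\theta)^2$.

For $i=1,2$, say that $z$ has *type $i$* if $|y_j(z)-tg_j|\le3d$ for all $j\le q+i-1$.

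*Claim A. A node not of type $i$ passes Test $i$ with probability $o(1)$, uniformly in its position.*

If $|y_{[q]}(z)-tg|>2d$, soundness of $\hat g$ makes Test 1 fail w.h.p. The only other case is $i=2$ with $|y_{[q]}(z)-tg|\le2d$ and $y_{q+1}(z)<tg_q-3d$. Then $y_{q+1}(z)<y_q(z)-d$.

For all but an expected fraction $o(1)$ of the descendants $w$, every coordinate has moved by $d\nu+O(d^{2/3})$. At these $w$, the rumor of rank $q$ is the same as at $z$. By completeness and soundness, all but a further expected fraction $o(1)$ have $\hat g(w)\ne\bot$ and $\hat g_q(w)=y_q(w)+o(\sqrt d)$.

Lemma 1 and the central limit theorem now show that the fraction in Test 2 is $\Phi(\theta+c)+o_P(1)$, uniformly in $c=(tg_q-y_q(z))/\sqrt d$. The claim follows from (4).

*Claim B. Suppose that $|y_j(z)-tg_j|=O(\ell)$ for $j\le q+i-1$ and that the remaining coordinates are at most $tg_q-d$. Then $z$ passes Test $i$ with probability $1-o(1)$.*

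For Test 1 this follows from the definition of a gauge. For Test 2 we repeat the preceding argument. Now $y_q(w)$ is, at typical $w$, the maximum of two independent walks started within $o(\sqrt d)$ of $tg_q$. The fraction is therefore $\Phi(\theta)^2+o_P(1)$.

Call a node at depth $m$ *$i$-flagged* if at least half of its descendants at depth $m+\ell$ pass Test $i$. Let $Z_i$ be the number of $i$-flagged nodes.

Given the positions at depth $m+\ell$, the tests at different nodes of that depth are independent. By Claim A and Hoeffding's inequality, a node with no type $i$ descendant at that depth is $i$-flagged with probability at most $e^{-b^\ell/8}\le e^{-t^3/8}$. A union bound over the $b^m$ nodes gives, w.h.p.,
$$Z_i\le\#\{\text{nodes of type }i\text{ at depth }m+\ell\}.\tag{5}$$

Conversely, consider a target $e\in\mathbb R^k$ with
$$e_j=tg_j\ \ (j\le q+i-1),\qquad e_j\le tg_q-2d\ \ (j\ge q+i).\tag{6}$$
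If $|\xi(z)-e|\le1$, then a given descendant at distance $\ell$ meets the hypothesis of Claim B with probability $1-o(1)$. By Markov's inequality, $z$ is $i$-flagged with probability $1-o(1)$.

**c. Counting the ties**

Put $u_0=\alpha_{q+1}>\nu$. Choose $\eta>0$ so small that
$$u_0-2\eta>\nu,\qquad(k+1)I(\nu-\eta)<I(u_0-2\eta),\qquad\sum_{j\le q}I(\alpha_j)+I(u_0+2\eta)<\log b.\tag{7}$$
Choose $\varepsilon>0$ so that the last inequality persists, with a fixed margin, when each $\alpha_j$, $j\le q$, moves by at most $3\varepsilon/\mu$. Arrange that all answers of $\hat y$ lie within $\varepsilon t$ of $ta_{[q]}$.

The new gauge will return $\bot$ whenever $\hat y$ does. By soundness of $\hat y$, we may therefore assume $|y_{[q]}-ta_{[q]}|\le2\varepsilon t$. Relabel the rumors so that $\xi=y$, and set
$$F(y)=m\log b-m\sum_{j\le q}I\Big(\frac{tg_j-y_j}m\Big),\qquad u=\frac{tg_q-y_{q+1}}m,\qquad u^-=\min(u,\nu).$$

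Since $I$ is convex, the cost in Lemma 2(a) does not increase when the final coordinates are rearranged into the same order as the initial ones. A type 1 node has $y_{q+1}(z)\le tg_q+3d$, and a type 2 node has $|y_{q+1}(z)-tg_q|\le3d$. Thus (5), Lemma 2(a) and the Lipschitz property of $\bar I$ give, w.h.p. and for every value of $u$,
$$\log Z_1\le F(y)-m\bar I(u^-)+O(d),\qquad\log Z_2\le F(y)-m\bar I(u)+O(d).\tag{8}$$

Now let $u\in[\nu-\eta,u_0+2\eta]$. Use the target (6) with $e_j=\min(y_j+m\nu,\ tg_q-2d)$ for $j\ge q+i$. Each of these coordinates has velocity in $[u^--2d/m,\ \nu]$. By (7), the total cost per step stays below $\log b$ by a fixed margin. Lemma 2(b) gives, w.h.p.,
$$\begin{aligned}\log Z_1&\ge F(y)-kmI(u^-)-O(d),\\ \log Z_2&\ge F(y)-mI(u)-kmI(u^-)-O(d).\end{aligned}\tag{9}$$

**d. The new gauge**

Return $(\hat y,\ tg_q-m\hat u)$ if $\hat y\ne\bot$ and both of the following hold:

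(i) $\log Z_1\ge F(\hat y)-\tfrac12mI(\nu-\eta)$;

(ii) $\log Z_2=F(\hat y)-mI(\hat u)$ for some $\hat u\in[u_0-\eta,u_0+\eta]$.

Otherwise return $\bot$. When $\hat y\neq\bot$, we have $F(\hat y)=F(y)+O(p_q)$ w.h.p. There are four cases, and each conclusion holds w.h.p.

- If $u<\nu-\eta$, then (i) fails by (8).
- If $\nu-\eta\le u<\nu$, then $Z_2$ is too large for (ii), by (9) and (7).
- If $u>u_0+2\eta$, then $Z_2$ is too small for (ii), by (8).
- If $\nu\le u\le u_0+2\eta$, then $I(u^-)=0$. So (i) holds, and $\log Z_2=F(y)-mI(u)+O(d)$. Any solution of (ii) satisfies $|\hat u-u|=O(d/m)$, and one exists if $|u-u_0|\le\eta/2$.

This proves soundness with error $O(p_{q+1})$, and completeness at $a$. ∎

### 6.3 Theorem 1

Take an $r$-gauge $\hat y$ at $a=\sigma\beta_{[r]}\in\mathcal V_r$ whose answers are $O(t)$. Replace $\bot$ by $ta$, and put $\hat x_j=\sigma\hat y_j$ for $j\le r$.

For small $\varepsilon$, the rumors keep their order throughout the box $\mathcal B=\{x:|x-t\beta|\le\varepsilon t\}$. Hence
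$$E_x(\hat x_j-x_j)^2\le Ct^{2/5}\qquad(x\in\mathcal B).$$
Let $B_j(x)=E_x\hat x_j-x_j$ on $\mathcal B$, and $B_j=0$ elsewhere. Then $|B_j|\le Ct^{1/5}$.

**a. Removing the error**

Let $m=\lfloor\sqrt t\rfloor$ and $A_j=m+b^{-m}\sum_{|w|=m}\hat x_j(w)$. Suppose that the root ages are $x=\mathbf t+O(1)$.

By a union bound, all ages at depth $m$ lie in $\mathcal B$ with probability tending to one. Given these ages, the estimates $\hat x_j(w)$ are independent. Therefore
$$A_j=m+b^{-m}\sum_{|w|=m}\big[x_j(w)+B_j(x(w))\big]+o_P(1).$$
Let $\bar B_j$ be the mean of $B_j(x(w))$ at depth $m$ when the root ages are exactly $\mathbf t$. This number is determined by quantities known to the detector. Since $t^{1/5}/\sqrt m\to0$, Lemma 1 shows that the average of $B_j(x(w))$ is $\bar B_j+o_P(1)$. It follows that
$$A_j-\bar B_j=x_j-W_j+o_P(1),\qquad W_j=\sum_{i\ge1}b^{-i}\sum_{|z|=i}(\tau_j(z)-1),\tag{10}$$
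where $\tau_j(z)$ is the delay on the edge into $z$. The series converges in $L^2$. Since $Ee^{-\theta(\tau-1)}\le e^{\theta^2/2}$ for $\theta\ge0$, we also have $Ee^{-2\lambda W_j}<\infty$.

**b. From ages to sizes**

Let the root ages be $\mathbf t$. Put $\kappa=EY/Ee^{-\lambda W_j}$, and for fixed $\ell$ define
$$\hat n_j^{(\ell)}=\kappa\sum_{|w|=\ell}\exp\big(\lambda(A_j(w)-\bar B_j)\big).$$
Applying (10) and (F2) in each subtree $T_w$ gives
$$\frac{\hat n_j^{(\ell)}}{N_j}=\sum_{|w|=\ell}e^{-\lambda S_j(w)}\kappa e^{-\lambda W_j(w)}+o_P(1),\qquad\frac{|C_j|}{N_j}=\sum_{|w|=\ell}e^{-\lambda S_j(w)}Y_j(w)+o_P(1).$$
The variables $\kappa e^{-\lambda W_j(w)}-Y_j(w)$ are i.i.d., centered, square integrable, and independent of the $S_j(w)$. So the difference of the two sums has second moment
$$C\,b^\ell(1+2\lambda)^{-\ell}=C\Big(\frac b{2b-1}\Big)^\ell,$$
which tends to zero with $\ell$. The limit of $|C_j|/N_j$ is almost surely positive. Letting $\ell\to\infty$ slowly enough with $N$, we obtain a statistic $\hat n_j$ with $\hat n_j/|C_j|\to1$ in probability.

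**c. From fixed ages to fixed sizes**

A beta-binomial law with $n$ trials, first parameter $1/\lambda$ and second parameter at least one gives mass at most $Ci^{1/\lambda-1}n^{-1/\lambda}\le C/i$ to each $i\in[1,n]$. By (F1), $P(|G_j\cap T_v|=i)\le C/i$.

By (F2), for each $\eta>0$ we have $P_{\mathbf t}(|C_j|=i)\ge c_\eta/N_j$ when $\eta N_j\le i\le2N_j$. Given the sizes, the shapes have the same law in the two models. Hence, for any event $\mathcal E$ about the $k$ infected sets in a subtree,
$$P\big((G_j\cap T_v)_j\in\mathcal E\big)\le C_\eta\,P_{\mathbf t}\big((C_j)_j\in\mathcal E\big)+\sum_{j\le k}P(|G_j\cap T_v|<\eta N_j).$$
By (F1), the last sum vanishes as $N\to\infty$ and then $\eta\to0$, uniformly in the sizes. This transfers the conclusion of part b. ∎

### 6.4 Theorem 2

**a. Theorem 2(1)**

Run Algorithm 1, and suppose that $z_0$ is at distance less than $R$ from $s$. Every subtree examined is then a subtree $T_v$ with $1\le|v|<2R$. Theorem 1 applies simultaneously to these finitely many nodes.

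So, for each edge at $s$, the ratio of the two scores is $1+o_P(1)$ times the ratio (2) formed from the first $r$ snapshots. The limiting law of that ratio has no atom at one. Therefore the algorithm returns $s$ with probability at least
$$\phi_r(\delta)-P(\operatorname{dist}(z_0,s)\ge R)-o(1).$$
Let $R\to\infty$ and use Lemma 4.

**b. Theorem 2(2)**

Put $\beta_i'=\beta_i-\sigma\varepsilon$ for $i\le r$ and $\beta'_{r+1}=\beta_{r+1}+\sigma\varepsilon$. Let $\Lambda'$ be $\Lambda_{r+1}$ with these exponents. Uniformly for small $\varepsilon$, we have $\Lambda'(\mu)\to\infty$ as $\mu\to\infty$, and $\Lambda'(\mu)\ge c/\mu$ for small $\mu$. By continuity we can thus fix $\varepsilon,c>0$ such that
$$\mu(\Lambda'(\mu)-\log b)\ge c(1+\mu)\quad\text{for all }\mu>0.$$

With probability tending to one, every snapshot is taken within $\varepsilon t$ of time $\beta_jt$. Suppose this holds and $\mathcal M$ differs from the merged set of $G_1,\dots,G_r$. Then some node $w\neq s$ satisfies
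$$\sigma(\beta'_it-S_i(w))\le0\ \text{ for all }i\le r,\qquad\sigma(\beta'_{r+1}t-S_j(w))\ge0\ \text{ for some }j>r.$$
At depth $m$, Chernoff's bound limits the probability of this to $ke^{-m\Lambda'(m/t)}$. The expected number of such nodes is at most $C\sum_{m\ge1}e^{-c(t+m)}$, which tends to zero.

**c. Theorem 2(3)**

By part (2), or trivially if $r=k$, a detector applied to $\mathcal M$ agrees with a detector applied to $(G_1,\dots,G_r)$, with probability tending to one. Lemma 5 bounds its success probability by $\phi_r(\delta)+o(1)$. Together with part (1), this gives the limit. ∎

### 6.5 Theorem 3

Draw $n_1,n_2$ independently and uniformly from $\{N,\dots,2N\}$. Let $D$ be the conditional probability that a detector returns $s$, given the union and the intersection. If the theorem fails, there are detectors with $ED\to\phi_2(\delta)$ along a subsequence.

Let $\rho$ be the largest of the $\delta$ ratios (2). Lemma 5 gives $E[D(\rho-1)_+]\to0$. The limiting law of $\rho$ has no atom at one, and $P(\rho<1)\to\phi_2(\delta)$. Hence
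$$E[D;\rho\ge1]\to0,\qquad E[1-D;\rho<1]\to0.\tag{11}$$

Fix a neighbor $v$ of $s$, a child $w$ of $v$, and a small $\eta>0$. Let $\mathcal E$ be the event that both of the following hold:

- The vector $N^{-1}\big(|G_j\cap T_w|,\ |G_j\cap(T_v\setminus T_w)|,\ |G_j\setminus T_v|\big)$ is within $\eta$ of $(0.5,0.4,0.5)$ for $j=1$, and of $(0.3,0.2,0.94)$ for $j=2$.
- The subtree of every other neighbor of $s$ holds less than half of each snapshot.

By (F1), $P(\mathcal E)$ is bounded away from zero. On $\mathcal E$, the ratio (2) at $v$ is close to $0.45/0.47$, so $\rho<1$.

Now exchange $G_1\cap T_w$ and $G_2\cap T_w$. This map is injective and preserves the union and the intersection. The sizes change from about $(1.4N,1.44N)$ to about $(1.2N,1.64N)$, so they remain admissible. The ratio at $v$ becomes close to $0.49/0.47$, so now $\rho>1$.

The exchange alters the probability of an outcome in $\mathcal E$ by a bounded factor. Indeed, the first factor in (1) is asymptotic to $C\lambda^{-n}n^{2-\delta/\lambda}$, and $n_1+n_2$ is preserved. The factors with $z\in T_w$ pass from one rumor to the other. Of the remaining factors only those at $s$ and $v$ change, each by a bounded ratio.

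Consequently
$$P(\mathcal E)=E[1-D;\mathcal E]+E[D;\mathcal E]\le E[1-D;\rho<1]+C\,E[D;\rho>1].$$
By (11) the right side tends to zero, which is a contradiction. ∎

## 7. CONCLUSION

On regular trees of degree at least three, with sizes of distinct polynomial orders and outside the critical case, merging costs only the rumors that it erases completely. Every other rumor contributes as much to the limiting detection probability as a separate snapshot would.

These are asymptotic statements. Our estimators use averages whose accuracy improves only with $\log N$, and we make no claim about practical sizes. The critical case, the exact limit for rumors of comparable sizes, and the optimal rate of convergence remain open.

## APPENDIX

### Proof of Lemma 1

The $\mathrm{Gamma}(m)$ density is unimodal with maximum $O(m^{-1/2})$. Shifting it by $u$ therefore changes it by $O(|u|/\sqrt m)$ in $L^1$. So $h_m(\xi):=EH$ is $(C/\sqrt m)$-Lipschitz.

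Two independent uniform nodes at depth $m$ have their last common ancestor $z$ at depth $i$ with probability at most $b^{-i}$. The covariance of their terms in $H$ is then $\operatorname{Var}h_{m-i}(\xi(z))$, where $h_0=h$. This is at most $Ci/m$ for $i\le m/2$, and at most one always. Summing over $i$ gives the variance bound. ∎

### Proof of Lemma 2

(a) By Chernoff's bound, each term $K_j=mI((\xi_j(z)-\xi_j)/m)$ satisfies $P(K_j\ge x)\le2e^{-x}$. Hence $Ee^{(1-1/t)K_j}\le2t$, and by independence
$$P\Big(\sum_jK_j\ge A\Big)\le(2t)^ke^{-A+A/t}.$$
Sum over the nodes and apply Markov's inequality with a factor $t^2$.

(b) Put $\Delta=\log b-\sum_jI(\alpha_j)$ and $L=\log^2t$. Constants below are uniform over a compact neighborhood of the given set, on which $\Delta\ge\Delta_0>0$.

Let $\tilde P$ be the law of a path whose delays in coordinate $j$ are exponential with mean $|\alpha_j|$. On a path of $i$ steps with displacement $i\alpha+\zeta$,
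$$\frac{dP}{d\tilde P}=\exp\Big(-i\sum_jI(\alpha_j)+O(|\zeta|)\Big).\tag{12}$$

Fix a small $\gamma>0$. Call a node $z$ at depth $m$ *good* if $|\xi(z)-\xi-m\alpha|\le1$ and, for every $i$, its ancestor at depth $i$ has position within $\gamma i+L$ of $\xi+i\alpha$. Under $\tilde P$, the first condition has probability at least $ct^{-k/2}$. The second fails with probability $O(e^{-cL})$, by Chernoff's bound.

Let $Z'$ be the number of good flagged nodes. By (12), $EZ'\ge e^{m\Delta-O(L)}$, while the expected number of good nodes is at most $e^{m\Delta+O(1)}$.

Given the path to a good node, (12) bounds the expected number of good nodes that branch from it at depth $i$ by $e^{(m-i)\Delta+C(\gamma i+L)}$. Here $C$ does not depend on $\gamma$. Taking $C\gamma\le\Delta_0/2$ and summing over $i$ gives $E(Z')^2\le e^{2m\Delta+O(L)}$. By the Paley–Zygmund inequality, for some $C_0\ge1$,
$$P\big(Z\ge e^{m\Delta-C_0L}\big)\ge e^{-C_0L}.\tag{13}$$

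Let $\ell'=\lceil3C_0L\rceil$. By the Chernoff and Markov inequalities, with probability $1-O(e^{-cL})$ at least half the nodes $w$ at depth $\ell'$ satisfy $|S(w)|\le2\ell'$. Apply (13) in the subtree of each such node, with the same final target. The remaining depth is $m-\ell'$ and the required velocity is $\alpha+O(L/t)$, so the exponent changes by $O(L)$.

These trials are conditionally independent. They all fail with probability at most $\exp(-\tfrac12b^{\ell'}e^{-C_0L})=O(t^{-2})$. ∎

### Proof of Lemma 3

Write $\beta=\sigma a$, and choose $\mu_0$ with $\Lambda_{q+1}(\mu_0)<\log b$. We may assume $\sigma(\beta_{q+1}-\mu_0)<0$. Otherwise, moving $\mu_0$ to $\beta_{q+1}$ does not increase any term, and by continuity it can be moved slightly farther.

Consider the velocities
$$\alpha_j=\min(\nu,-a_j/\mu_0)\ \ (j\le q),\qquad\alpha_{q+1}=-a_{q+1}/\mu_0>\nu .$$
Their total cost is $\Lambda_{q+1}(\mu_0)$. Put $e_j(\theta)=a_j+\theta\alpha_j$. For $j\le q$ and $0\le\theta<\mu_0$,
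$$e_j(\theta)=\min\big(a_j+\theta\nu,\ a_j(1-\theta/\mu_0)\big)$$
is strictly decreasing in $j$. Also $e_j(\mu_0)\le0=e_{q+1}(\mu_0)$.

Suppose first that $e_q(\mu_0)<0$. Then $e_q$ and $e_{q+1}$ meet at some $\mu\in(0,\mu_0)$. Set $g_j=e_j(\mu)$ for $j\le q$. These coordinates have the required sign:

- if $\sigma=1$, then $g_j\ge g_q=a_{q+1}(1-\mu/\mu_0)>0$;
- if $\sigma=-1$, then $g_j\le a_j(1-\mu/\mu_0)<0$.

The velocities $\alpha_1,\dots,\alpha_{q-1},\alpha_{q+1}$ and the duration $\mu_0-\mu$ verify (3) for $g$. So $g\in\mathcal V_q$.

Suppose instead that $e_q(\mu_0)=0$. Then $a_j+\mu_0\nu\ge0$ for all $j\le q$, so every $e_j(\mu_0)$ is zero. Take $\mu=\mu_0$ and $g=\eta a_{[q]}\in\mathcal V_q$. As $\eta\downarrow0$, the velocities $(g_j-a_j)/\mu$ converge to those above. Any sufficiently small $\eta$ works. ∎

### Proof of Lemma 4

In the rooted $b$-ary tree with ages $x$, let $f(x)$ be the expected size of the merged set. The function $f$ is nondecreasing in each coordinate, takes values in $\{0\}\cup[1,\infty)$, and satisfies $\sum_{|z|=\ell}Ef(x(z))\le f(x)$.

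At depth $\lfloor u/2\rfloor$, all $k$ delay sums are at most $u$ with probability at least $2^{-k}$. Hence
$$f(x-u\mathbf 1)\le Cb^{-u/2}f(x)\qquad(u\ge0).$$
Let $\gamma=1/(2eb)$. At depth $\ell$ we have $P(S_j(z)\le\gamma\ell)\le(\gamma\ell)^\ell/\ell!\le(2b)^{-\ell}$. Splitting according to whether $\min_jS_j(z)\le\gamma\ell$ gives
$$\sum_{|z|=\ell}Ef(x(z))^2\le\big(k2^{-\ell}+Cb^{-\gamma\ell/2}\big)f(x)^2 .$$
Given $x(z)$, the expected number of ordered pairs in the merged set with last common ancestor $z$ is at most $f(x(z))^2+2f(x(z))\le3f(x(z))^2$. So there is $\vartheta<1$ such that, for all $x$ and $\ell\ge0$,
$$\sum_{|w|=\ell}E|\mathcal M\cap T_w|^2\le C\vartheta^\ell f(x)^2.\tag{14}$$
Taking $\ell=0$, the Paley–Zygmund inequality gives $P(|\mathcal M|\ge f(x)/2)\ge c>0$, uniformly in $x$.

Return to the regular tree and fix $\eta>0$. Choose $K$ so that, with probability at least $1-\eta$, the set $\mathcal M$ lies between the merged sets $\mathcal M^\pm$ taken at times $\mathbf t\pm K\mathbf 1$.

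Choose $\ell_0$ with $(1-c)^{b^{\ell_0}}\le\eta$. Then choose $K'$ so that, with probability at least $1-\eta$, all ages for $\mathcal M^-$ at depth $\ell_0$ are at least $x^*=\mathbf t-K'\mathbf 1$. Since the subtrees at that depth are conditionally independent, $|\mathcal M^-|\ge f(x^*)/2$ with probability at least $1-2\eta$.

The smallest delay sum at depth $\ell$ tends to infinity almost surely. So we can choose $\ell_1$ such that, with probability at least $1-\eta$, all ages for $\mathcal M^+$ at depth $\ell_1$ are at most $x^*$. Given this, (14) shows that some $w$ at depth $\ell_1+\ell$ has $|\mathcal M^+\cap T_w|\ge f(x^*)/4$ with probability at most $Cb^{\ell_1}\vartheta^\ell$. This is below $\eta$ for large $\ell$.

Thus, with probability at least $1-5\eta$, no subtree rooted at depth $\ell_1+\ell$ holds half of $\mathcal M$. A subtree that contains a centroid holds at least half. So every centroid has depth less than $\ell_1+\ell$, and this bound does not depend on the sizes. ∎

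### Proof of Lemma 5

Let $G$ range over tuples of connected sets with the given sizes and nonempty intersection. Let $D(v\mid G)$ and $D_{\rm ML}(v\mid G)$ be the output distributions of the two detectors, and put
$$h(v,w)=\sum_GD(v\mid G)\,D_{\rm ML}(w\mid G)\max_z\mathcal L_z(G).$$
Both detectors commute with automorphisms. So $h(v,w)$ depends only on the distance between $v$ and $w$, and is symmetric. The usual mass transport argument now gives
$$E\Big[D\,\frac{\max_z\mathcal L_z}{\mathcal L_s}\Big]\le\sum_wh(s,w)=\sum_vh(v,s)=\sum_GD_{\rm ML}(s\mid G)\,\mathcal L_s(G).$$
The last sum is the success probability of the ML detector. ∎
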